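\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mR{\mathbb R}
\def\e{\mathrm e}\def\dif{\mathrm d}\def\tr{\operatorname{tr}}\def\Cov{\operatorname{Cov}}
\def\<{\langle}\def\>{\rangle}\def\sD{\mathsf D}

\begin{document}

\title[Stochastic transport maps at the terminal time]{Particle Approximations of Stochastic Transport Maps at the Terminal Time: A Koch-Curve Lower Bound and the Optimal Rate in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang's stochastic transport map carries a Gaussian source to a compactly supported target through an SDE on $[0,1]$. Its particle approximation replaces the target by $N$ samples and keeps the same noise. His error bound has order $N^{-1/2}$ before time $1$, but yields only a logarithmic rate at time $1$. We study how far this can be improved, uniformly over targets in a ball of $\mR^d$. In the plane, targets on Koch-type curves force every estimator of the terminal map to have worst-case mean error at least $cN^{-1/2+\delta}$, although their empirical measures converge at rate $N^{-1/2}$ in total variation. Thus the Wasserstein rate is unattainable. For $d=2,3$ and moments of order $d/2<p<2$, it is missed by at least a power of $\log N$. For $d\ge5$, in contrast, the particle approximation has error of order $N^{-1/d}$ in probability on the whole time interval, which is optimal among all estimators. This rate holds in $L^1$ for $d\ge11$ and in $L^2$ for $d\ge19$.
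\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Stochastic Transport Maps}
Fix $K,\epsilon>0$ and $\gamma\ge0$. Let $\mathcal P_K$ be the set of probability measures on $\{z\in\mR^d:|z|\le K\}$, and let $\beta,\sigma\in C^1([0,1])$ satisfy
$$
\boxed{\beta_0=0,\quad \beta_1=1,\quad \beta'_t>0\ \text{ on }(0,1),\quad \sigma_t=1-\beta_t.}
$$
For $\nu\in\mathcal P_K$, Zhang \cite{Zh} considers the SDE
\begin{equation}\label{SDE}
\dif X_t=\frac{\sigma_t'}{\sigma_t}\big[X_t-\mathcal D_t(X_t)\big]\dif t+\sqrt{\epsilon\beta_t'}\,\dif W_t,\qquad X_0=\xi_0\sim N(0,\gamma\mathbb I_d),
\end{equation}
where $\mathcal D_t(x)$ is the mean of the probability measure proportional to
$$
\exp\Big(-\frac{|x-\beta_tz|^2}{2\sigma_t(\epsilon\beta_t+\gamma\sigma_t)}\Big)\nu(\dif z).
$$
The solution $X^\nu$ extends to $t=1$, and $X_1^\nu\sim\nu$ \cite[Theorem 3.11]{Zh}. The map $(\xi_0,W)\mapsto X_1^\nu$ is the stochastic transport map.

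\subsection{Particle Approximations}
Let $\eta_1,\dots,\eta_N$ be independent samples from $\nu$, independent of $(\xi_0,W)$, with empirical measure $\nu_N$. The zero-order particle approximation is $X^N:=X^{\nu_N}$, driven by the same $(\xi_0,W)$.

\smallskip\noindent{\sf The Known Bound.}
For centered targets, $\epsilon\le\gamma$ and $p\ge2$, \cite[Theorem 4.5]{Zh} gives
$$
\|X_t^N-X_t^\nu\|_p\le C\e^{C/\sigma_t}N^{-1/2},\qquad t<1.
$$
Both processes move by $O(\sqrt{\sigma_t})$ after time $t$. Optimizing in $t$ therefore bounds the error in the transport map itself by $C(\log N)^{-1/2}$.

\smallskip\noindent{\sf The Natural Benchmark.}
Given the samples, $(X_1^N,X_1^\nu)$ is a coupling of $\nu_N$ and $\nu$. For $p\ge1$ and $N\ge2$, the best coupling satisfies \cite{FG}
\begin{equation}\label{FG}
\sup_{\nu\in\mathcal P_K}\mE\,\mathcal W_p^p(\nu_N,\nu)\le C
\begin{cases}N^{-1/2},&p>d/2,\\ N^{-1/2}\log N,&p=d/2,\\ N^{-p/d},&p<d/2.\end{cases}
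\end{equation}
We ask whether the logarithmic rate can be improved all the way to \eqref{FG}. For the mean error, the answer is no in the plane and yes in high dimensions.

\subsection{Main Results}
An \emph{estimator} is any measurable function $\hat X$ of $(\eta_1,\dots,\eta_N,\xi_0,W)$. One example is $X_1^N$. Set
$$
\mathcal R_N(p):=\inf_{\hat X}\sup_{\nu\in\mathcal P_K}\mE|\hat X-X_1^\nu|^p .
$$

\begin{theorem}\label{Th1}
Let $d\ge2$ and $1\le p<2$. There are $c,C,\delta>0$ such that for all large $N$,
$$
\mathcal R_N(p)\ge c\begin{cases}N^{-1/2+\delta},& 1\le p<\log4/\log3,\\ N^{-1/2}(\log N)^{\delta},&\log4/\log3\le p<2.\end{cases}
$$
The bound remains true when the supremum is restricted to two finitely supported planar targets, depending on $N$, each of which satisfies $\mE\|\nu_N-\nu\|_{\rm var}\le CN^{-1/2}$.
\end{theorem}

\begin{remark}
For $d=2$ and $1\le p<\log4/\log3$, every estimator thus misses \eqref{FG} by a power of $N$. For $d\in\{2,3\}$ and $d/2<p<2$, every estimator misses it by at least a power of $\log N$.
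\end{remark}

The second result needs no regularity of the target.

\begin{theorem}\label{Th2}
Let $d\ge1$.
\begin{enumerate}[(i)]
\item Let $D\ge d$ satisfy $D>2\sqrt d$, and put
$$
\zeta:=\frac{D-2\sqrt d}{d},\qquad p_*:=\frac{D\zeta}{(\sqrt2+\zeta)^2+2\zeta}.
$$
For each $0<p<p_*$ there is $C>0$ such that for all $N\ge1$ and $\nu\in\mathcal P_K$,
$$
\mE\sup_{t\in[0,1]}|X_t^N-X_t^\nu|^p\le CN^{-p/D}.
$$
\item Every estimator satisfies $\sup_{\nu\in\mathcal P_K}\mP\big(|\hat X-X_1^\nu|>K(8N)^{-1/d}\big)\ge1/4$.
\end{enumerate}
\end{theorem}

For $d\ge5$ we may take $D=d$. Then $p_*$ increases with $d$ and exceeds $(d-2\sqrt d)/8$. It equals $1.07\ldots$ at $d=11$ and $2.09\ldots$ at $d=19$.

\begin{corollary}
For $d\ge5$, $D=d$ and $0<p<p_*$, we have $\mathcal R_N(p)\asymp N^{-p/d}$, and $X_1^N$ attains this rate. This covers $p=1$ for $d\ge11$ and $p=2$ for $d\ge19$.
\end{corollary}

\begin{remark}
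Since $|X_t^N-X_t^\nu|\le2K$, Theorem \ref{Th2} gives some polynomial rate for every $p$ and $d$. For $d=4$ it gives the rate $N^{-1/4+o(1)}$ in probability, whose exponent is optimal. We do not determine the exact exponent in the plane, or $\mathcal R_N(2)$ for $d\le18$. We do not claim that $11$ and $19$ are the smallest possible dimensions.
\end{remark}

\subsection{Related Results and Our Contributions}
For $\gamma=0$, \eqref{SDE} is a time change of Eldan's stochastic localization \cite{El}, and $X_1^\nu$ is the Brownian transport map \cite{MS}. In this case Alberts, Xu and Ye \cite[Theorem 5.3]{AXY} proved that $\|X_1^\nu-X_1^{\nu'}\|_2$ induces the same topology on $\mathcal P_K$ as $\mathcal W_2$. The preprint \cite{SP} obtains limit theorems for the rescaled difference of empirical and exact paths with identical noise. These hold away from the terminal time for sub-Gaussian targets, and up to it for a smooth class. Stability of the deterministic flow under regularity assumptions is studied in \cite{CPZ}. Balakrishnan \cite{Ba} bounds the error of map estimators below by that of distribution estimators. Theorem \ref{Th2}(ii) is an elementary bound of this known type.

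Our contributions are the following.
\begin{itemize}
\item We show that the map can be strictly harder to estimate than the distribution. The example rests on the motion of particles along Burgers shocks, which pass through a triple point when the triangle of velocities is obtuse \cite{Bo,KS}. We iterate this event along a Koch-type curve and prove that the cascade survives the noise. The steps are chained in the manner of covering relations \cite{ZG}, and the conclusion uses Le Cam's method \cite{Ts}.
\item We obtain the optimal terminal rate in high dimensions for all bounded targets. As in the parallel coupling of Klartag and Lehec \cite{KL}, errors grow according to Eldan's covariance process. The new tool is a supermartingale that bounds this growth with polynomial tails. The growth exponent can be taken of order $\sqrt d$, while the exponent of the sampling error has order $d$.
\end{itemize}

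\subsection{Organization of this Paper}
Section 2 normalizes the SDE and collects basic estimates. Sections 3 and 4 prove Theorems \ref{Th1} and \ref{Th2}. The Appendix contains the plane geometry needed in Section 3.

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|_p$ is the $L^p(\mP)$ norm and $\mathcal W_p$ is the Wasserstein distance.
\item For a matrix, $\|\cdot\|$ and $|\cdot|$ are the operator and Hilbert--Schmidt norms.
\item $\phi_v$ is the density of $N(0,v\mathbb I_d)$.
\item Positive constants $c,C$ may change from line to line. They never depend on $N$ or $\nu$.
\end{itemize}

\section{A Time Change and Basic Estimates}

In this section, we move the terminal time to infinity. With $s=\beta_t/\sigma_t$ and $Y_s=X_t/\sigma_t$, equation \eqref{SDE} becomes $\dif Y_s=\mathcal D_t(X_t)\dif s+\sqrt\epsilon\,\dif B_s$ for a Brownian motion $B$. Next replace $Y_s$ by $(K/\epsilon)Y_{\epsilon s/K^2}$. This divides the target by $K$ and changes $(\epsilon,\gamma)$ into $(1,\gamma K^2/\epsilon^2)$. In the new variables $X_t=KY_s/(s+K^2/\epsilon)$. Hence it suffices to treat
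$$
\boxed{K=\epsilon=1,\qquad\gamma\ge0.}
$$
Put $v=\gamma+s$ and $\kappa_s=s/v$. Let $\<\cdot\>$ and $\Cov$ refer to the \emph{posterior} at $(s,y)$, the probability measure proportional to $\exp(\kappa_s[y\cdot z-s|z|^2/2])\nu(\dif z)$. Then
\begin{equation}\label{Y}
\dif Y_s=a_s(Y_s)\dif s+\dif B_s,\quad Y_0\sim N(0,\gamma\mathbb I_d),\quad a_s(y)=\<z\>,\quad X_1^\nu=\lim_{s\to\infty}Y_s/s .
\end{equation}
We have $|a_s|\le1$ and $\|\nabla a_s\|=\kappa_s\|\Cov(z)\|\le1$. So \eqref{Y} is uniquely solvable, forward and backward, for every continuous path $B$.

The density of $Y_s$ is $p_s(y)=\int\phi_v(y-sz)\nu(\dif z)$ \cite[Theorem 3.11]{Zh}. Write
$$
Z:=\frac{y-sz}{\sqrt v},\qquad\bar Z:=\<Z\>,\qquad\Sigma:=\Cov(Z)=s\nabla a_s(y).
$$
When these are evaluated at $y=Y_s$, Bayes' formula gives
\begin{equation}\label{Bayes}
\mE\<f(Z)\>=\int f\phi_1 .
\end{equation}

\begin{lemma}\label{Le21}
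Let $\Gamma_s:=s^{3/2}\sup_{|y-Y_s|\le\sqrt s}\|\nabla^2a_s(y)\|$. For all $m\ge1$ and $S\ge1$,
$$
\Big\|\sup_{s\ge S}\big|Y_s/s-Y_S/S\big|\Big\|_m\le C_mS^{-1/2},\qquad\|\Gamma_S\|_m\le C_m .
$$
\end{lemma}
\begin{proof}
Since $\dif(Y_s/s)=-\sqrt v\,s^{-2}\bar Z\dif s+s^{-1}\dif B_s$, the first bound follows from \eqref{Bayes} and Doob's inequality.

For the second, $\nabla^2a_s$ is $-(s\sqrt v)^{-1}$ times the third central moment of $Z$. Moving $y$ by $\sqrt v\,h$ with $|h|\le1$ multiplies the posterior by $\e^{-h\cdot Z}/\<\e^{-h\cdot Z}\>\le\e^{|Z|}\<\e^{|Z|}\>$. Thus $\Gamma_s\le C\<\e^{2|Z|}\>^2$, and Jensen's inequality and \eqref{Bayes} finish the proof.
\end{proof}

Let $a^N,p^N,Y^N$ correspond to $\nu_N$. The next estimate follows the usual argument for smoothed empirical measures (cf.\ \cite{GG}).

\begin{lemma}\label{Le22}
The drift error $\mathcal E_s:=|a_s^N-a_s|(Y_s^N)$ satisfies
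$$
\mE\,\mathcal E_s\le CN^{-1/2}(1+s)^{d/4-1/2},\qquad s>0.
$$
\end{lemma}
\begin{proof}
Given the samples, $Y_s^N$ has density $p_s^N$. The expression
$$
p_s^N(y)(a_s^N-a_s)(y)=\frac1N\sum_i(\eta_i-a_s(y))\phi_v(y-s\eta_i)
$$
is an average of centered i.i.d.\ terms. Since $\phi_v\le v^{-d/2}$,
$$
\mE\,\mathcal E_s\le N^{-1/2}v^{-d/4}\int\big(p_s(y)\tr\Cov(z)\big)^{1/2}\dif y .
$$
Apply Cauchy--Schwarz with the weight $(1+|y|^2/R^2)^d$, where $R=s+\sqrt v$. We have $|y|\le R(1+|Z|)$ and $\tr\Cov(z)\le\min(1,vs^{-2}\<|Z|^2\>)$. By \eqref{Bayes}, the integral is at most $CR^{d/2}(1+s)^{-1/2}$. Finally, $R^2/v\le2(1+s)$.
\end{proof}

\section{The Lower Bound: A Cascade along a Koch Curve}

In this section, we prove Theorem \ref{Th1}. For a target in $\mR^2\times\{0\}$, the first two coordinates of \eqref{Y} form a closed system and the others have no drift. So we take $d=2$.

The idea is as follows. A path that is undecided between two atoms travels with their average velocity. A lighter third atom, closer to their midpoint, eventually takes over. One undecided pair is then replaced by two, of larger total length. We repeat this $n$ times.

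\subsection{Construction of the Targets}
Fix $\varphi\in(0,\pi/4)$ and put $\rho=1/(2\cos\varphi)$. To each binary word $w$ we attach a closed isosceles triangle $T_w$ with base $[z_w^-,z_w^+]$, apex $z_w^*$ and base angles $\varphi$. Start from $z_\emptyset^\pm=(\pm\frac12,0)$ and $z_\emptyset^*=(0,\frac12\tan\varphi)$. The triangles $T_{w0}$ and $T_{w1}$ have bases $[z_w^-,z_w^*]$ and $[z_w^*,z_w^+]$, and their apexes lie on the base of $T_w$.

We call $|w|$ the level of $T_w$. Its base has length $\rho^{|w|}$ and midpoint $m_w$. Define
$$
P_w(z):=|z-m_w|^2-\rho^{2|w|}/4,\qquad Q_j(z):=-\min_{|w|=j}P_w(z).
$$
The apex angle is obtuse, so $P_w<0$ on $T_w\setminus\{z_w^\pm\}$. The sets $\mathcal V_j:=\{z_w^\pm:|w|=j\}$ increase with $j$. Their points are called vertices, and $g(z):=\min\{j:z\in\mathcal V_j\}$.

Fix $k\ge2$. A word is \emph{admissible} if it has no run of more than $k$ equal letters. There are at least $2^{n(1-1/k)}$ admissible words of length $n$, as one sees by forcing a change after every $k$-th letter. For $n\ge1$, our set of atoms is
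$$
\mathcal Z:=\{z_\emptyset^\pm\}\cup\{z_w^*:w\text{ admiss},\ |w|<n\}\subset\mathcal V_n,
$$
where ``admiss'' abbreviates admissible. The following lemma is proved in the Appendix.

\begin{lemma}\label{Le31}
There is $c=c(\varphi,k)>0$ such that the following hold for all $j\ge0$ and $|w|=j$.
\begin{enumerate}[(a)]
\item $\mathcal V_j$ is $c\rho^j$-separated, and the points $z_w^+$ of level $j$ are distinct. Moreover, $T_w\cap\mathcal V_j=\{z_w^\pm\}$, and $T_w\cap\mathcal V_{j+1}$ consists of the three corners of $T_w$.
\item If $z\in T_w$ is a vertex, then $Q_j(z)=-P_w(z)$.
\item If $z\in\mathcal V_{j+1}\setminus T_w$, then $P_w(z)+Q_j(z)\ge c\rho^{2j}$.
\item If $z\in\mathcal Z$, then $Q_j(z)\ge c\rho^{2j}$ for $j<g(z)$, and $Q_j(z)=0$ for $j\ge g(z)$.
\end{enumerate}
\end{lemma}

Choose $\Lambda$ with
\begin{equation}\label{Lam}
\boxed{\Lambda\rho^2\ge1,\qquad J:=2\Lambda\rho^2\cos2\varphi>1 .}
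\end{equation}
For a large constant $L$, set
$$
t_j=L\Lambda^j,\quad s_j=\sum_{i<j}t_i,\quad r_j=s_j+\frac{t_j}2,\quad\ell_j=t_j\rho^j,\quad L_j=t_j\rho^{2j}.
$$
Note that $\ell_j\ge L_j\ge L$ and that $L_j$ is nondecreasing. For $|\theta|\le2L^{3/4}$ define a probability measure on $\mathcal Z$ by
$$
\nu^\theta(z)\propto\exp\big(\theta z_1-V(z)\big),\qquad V(z):=\frac12\sum_{j\ge0}t_jQ_j(z).
$$
By Lemma \ref{Le31}(d), $V\ge cLg$. Write $Y^\theta$ and $X_1^\theta$ for the corresponding solution and terminal map.

Let $\Omega_n$ be the event on which $B_s/s\to0$ and
\begin{gather*}
|Y_0|+\sup_{s\le r_0}|B_s|\le L^{2/3},\qquad\sup_{r_j\le s\le r_{j+1}}|B_s-B_{r_j}|\le L^{-1/3}\ell_j\quad(j<n),\\
|B_s-B_{r_n}|\le L^{-1/3}\rho^ns\quad\text{for all }s\ge r_n .
\end{gather*}
These $n+2$ conditions are independent. By Brownian scaling and $L_j\ge L$, their probabilities tend to $1$ uniformly as $L\to\infty$. So $\mP(\Omega_n)\ge2^{-(n+2)/k}$ for large $L$.

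\begin{proposition}\label{Pr32}
There are $L$ and $C_1$, independent of $n$, such that the following holds on $\Omega_n$. For every admissible word $w$ of length $n$ there is $\theta_w\in[-L^{3/4},L^{3/4}]$ such that
$$
X_1^\theta=z_w^+\quad\text{whenever}\quad|\theta-\theta_w|\le\exp\Big(-C_1\sum_{j\le n}L_j\Big).
$$
\end{proposition}

Until this is proved, constants may depend on $\varphi,k,\Lambda,\gamma$, but not on $L,n,w,j,\theta$. The constant $L$ is chosen last.

\subsection{Passing through One Triangle}
Fix an admissible $w$ of length $n$. We write $T_j,m_j,P_j$ for the objects attached to its prefix of length $j$. Define the \emph{reference path} by $y_0=0$ and $\dot y_s=m_j$ on $[s_j,s_{j+1}]$, $0\le j\le n$. Put
$$
H_s(y,z):=V(z)+s|z|^2/2-y\cdot z .
$$
Differentiating in $s$ shows that, up to a term independent of $z$, $H_s(y_s,z)$ equals
\begin{equation}\label{En}
E_s(z):=\frac12\int_0^s(P_{j(r)}+Q_{j(r)})(z)\,\dif r+\frac12\int_s^\infty Q_{j(r)}(z)\,\dif r,
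\end{equation}
where $j(r)=j$ on $[s_j,s_{j+1})$. Both integrands are nonnegative on $\mathcal Z$. By Lemma \ref{Le31}(b) and (d), $E_s$ vanishes at the base endpoints of $T_j$ for $s\in[s_j,s_{j+1}]$. For $j<n$, $E_{s_{j+1}}$ vanishes at all three corners of $T_j$.

Since $1/\kappa_s=1+\gamma/s$, the posterior weights are proportional to
\begin{equation}\label{Wt}
\exp\Big(-\kappa_s\big[H_s(y+\theta\mathbf e_1/\kappa_s,z)+\gamma V(z)/s\big]\Big).
\end{equation}
Let $\psi_s(y)$ be $\kappa_s^{-1}$ times the logarithm of their sum. Then $\psi_s$ is convex and $a_s=\nabla\psi_s$. For large $L$ and $s\ge r_0$ we have $\kappa_s\ge1/2$. The term $\gamma V(z)/s$ is nonnegative. It is at most $\gamma$ when $g(z)\le j+1$ and $s\ge r_j$, because then $V(z)\le s_{j+1}/8\le r_j$.

\begin{lemma}\label{Le33}
There is $\omega_0>0$ such that the following holds for large $L$. If $j<n$, $s\in[r_j,r_{j+1}]$ and $|y-y_s|\le\omega_0\ell_j$, then $\|\Cov(z)\|\le C\rho^{2j}$ and
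$$
\Big|\psi_s(y)+\min_{z\text{ corner of }T_j}H_s(y,z)-\frac{\theta\,m_j\cdot\mathbf e_1}{\kappa_s}\Big|\le CL^{3/4}.
$$
\end{lemma}
\begin{proof}
Let $z\in\mathcal Z$ not be a corner of $T_j$, and put $R_z=\rho^{-j}|z-m_j|$. By \eqref{En},
$$
4E_s(z)\ge t_j(P_j+Q_j)(z)+\sum_{i>j}t_iQ_i(z).
$$
The first term is always at least $L_j(R_z^2-1/4)_+$. If $g(z)\le j+1$, it is at least $cL_j$, by Lemma \ref{Le31}(a) and (c). Otherwise the sum is at least $cL_j(g(z)-j-1)$. Hence
$$
E_s(z)\ge cL_j\big(1+R_z^2+(g(z)-j)_+\big).
$$

Compare $z$ with a corner at which $E_s=0$. Replacing $y_s$ by $y+\theta\mathbf e_1/\kappa_s$ changes the difference of their values of $H_s$ by at most $2\omega_0L_j(R_z+1)$. For small $\omega_0$ this is at most $E_s(z)/2$. So the ratio of their weights is at most $\e^{\gamma-E_s(z)/4}$.

By separation, at most $C(1+R)^2\rho^{-2i}$ atoms have $R_z\le R$ and $g(z)\le j+i$. For large $L$, the sum of $(1+R_z^2)\e^{\gamma-E_s(z)/4}$ over the non-corners is therefore at most $1$. This proves the covariance bound. It also shows that $\psi_s(y)$ is within $C$ of $-\min H_s(y+\theta\mathbf e_1/\kappa_s,z)$, with the minimum taken over the corners. The second claim follows, since $|z-m_j|\le1$ at the corners.
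\end{proof}

Let $\mathsf t_j$ be the unit vector along the base of $T_j$, from $z^-$ to $z^+$. Let $\mathsf n_j$ be the unit normal pointing toward the apex. At time $r_j$ we use coordinates $(\xi,h)$ defined by
$$
y=y_{r_j}+\ell_j(\xi\,\mathsf t_j+h\,\mathsf n_j).
$$
Let $\Psi_j^\theta$ be the backward flow of \eqref{Y} from time $r_{j+1}$ to time $r_j$, in these coordinates.

\begin{lemma}\label{Le34}
Fix a sufficiently small $\omega>0$. For large $L$, on $\Omega_n$, and for $j<n$ and $|\xi|,|h|\le\omega$,
$$
|\Psi_j^\theta(\xi,h)-(0,-Jh)|\le CL^{-1/8}.
$$
The corresponding solution stays within $\omega_0\ell_j/2$ of $y_s$ on $[r_j,r_{j+1}]$.
\end{lemma}
\begin{proof}
Let $o$ be the circumcenter of $T_j$ and put $\hat z=\rho^{-j}(z-o)$. Rescale by
$$
s=s_{j+1}+t_j\tau,\qquad y=y_{s_{j+1}}+t_j\tau\,o+\ell_jx,\qquad-\tfrac12\le\tau\le\tau_1:=\tfrac\Lambda2 .
$$
The three corners have the same value of $E_{s_{j+1}}$ and the same distance from $o$. So at the corners, $-H_s(y,z)$ equals $\ell_jx\cdot o+L_jx\cdot\hat z$ plus a function of $\tau$ alone. Equation \eqref{Y} becomes $\dif x=\nabla\hat\psi_\tau(x)\dif\tau+\dif\hat B_\tau$, where $\hat\psi_\tau$ is convex, $\hat B_{\tau_1}=0$ and $|\hat B|\le2L^{-1/3}$. By Lemma \ref{Le33}, we may normalize $\hat\psi_\tau$ so that
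\begin{equation}\label{Trop}
|\hat\psi_\tau(x)-f(x)|\le CL^{-1/4}\quad\text{if }|x-\Pi(\tau)|\le\omega_0,\qquad f(x):=\max_{z\text{ corner}}x\cdot\hat z .
\end{equation}
Here $\Pi$ is the rescaled reference path: $\Pi(\tau)=\tau\hat m_j$ for $\tau\le0$, and $\Pi(\tau)=\tau\hat m_{j+1}$ for $\tau\ge0$.

The rescaled corners lie on a circle about the origin, at angles $0,\pm2\varphi$ from $\mathsf n_j$. Hence
$$
\hat m_j=\tfrac12\cot(2\varphi)\,\mathsf n_j,\qquad\hat m_{j+1}=-\tfrac\rho2\cot(\varphi)\,\mathsf n_{j+1}.
$$
At $\Pi(\tau)$, the maximum in $f$ is attained exactly at the base endpoints of $T_j$ if $\tau<0$, and at those of $T_{j+1}$ if $\tau>0$. Thus $\dot\Pi\in\partial f(\Pi)$.

Put $b=-2\Lambda h\tan\varphi$ and
$$
x^0(\tau):=\Pi(\tau+b)+\rho\operatorname{sgn}(\xi)\Big(\Lambda|\xi|-\frac{\tau_1-\tau}2\Big)_+\mathsf t_{j+1}.
$$
For small $\omega$, this path stays within $\omega_0/4$ of $\Pi(\tau)$ and solves $\dot x^0\in\partial f(x^0)$. Indeed, while the last term is nonzero, $\dot x^0$ is the rescaled base endpoint of $T_{j+1}$ that attains the maximum. At time $\tau_1$ the path has coordinates $(\xi,h)$. At time $-1/2$ it has coordinates $(0,\frac b2\cot2\varphi)=(0,-Jh)$.

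Let $x$ be the true solution with $x(\tau_1)=x^0(\tau_1)$, and put $\tilde x=x-\hat B$. Then $\dot{\tilde x}=\nabla f_\tau(\tilde x)$ with $f_\tau=\hat\psi_\tau(\cdot+\hat B_\tau)$. As long as $|\tilde x-x^0|\le\omega_0/4$, convexity and \eqref{Trop} give
$$
(\dot{\tilde x}-\dot x^0)\cdot(\tilde x-x^0)\ge f_\tau(\tilde x)-f_\tau(x^0)+f(x^0)-f(\tilde x)\ge-CL^{-1/4}.
$$
Integrating backward from $\tau_1$ yields $|\tilde x-x^0|^2\le CL^{-1/4}$. For large $L$ the restriction is never reached, and both claims follow.
\end{proof}

\subsection{Chaining the Triangles}
We use the Poincar\'e--Miranda theorem \cite{Ku}: a continuous map $F:\prod_{i\le m}[-b_i,b_i]\to\mR^m$ has a zero if $\pm F_i\ge0$ on each face $\{x_i=\pm b_i\}$.

\begin{proof}[Proof of Proposition \ref{Pr32}]
Fix a small $\omega<1/7$.

(i) \emph{The initial interval.} For $s\le r_0=L/2$, the posterior weights are proportional to
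$$
\exp\big((\theta+\kappa_sy_1)z_1+\kappa_sy_2z_2-V(z)+\kappa_ssQ_0(z)/2\big).
$$
Here $|z_1|\le1/2$ and $V-\kappa_ssQ_0/2\ge V/2\ge cLg$. At most $2^i$ atoms have $g=i\ge1$. So, as long as $|y_2|\le2L^{2/3}$, the atoms other than $z_\emptyset^\pm$ carry posterior mass at most $\e^{-cL}$, and
$$
a_s(y)=\Big(\tfrac12\tanh\tfrac{\theta+\kappa_sy_1}2,\,0\Big)+O(\e^{-cL}).
$$
On $\Omega_n$ the bound on the second coordinate therefore persists up to time $r_0$. If $\theta=L^{3/4}$, the first component of the drift is at least $1/3$ while $y_1\ge-2L^{2/3}$, and hence throughout. The case $\theta=-L^{3/4}$ is symmetric. So the coordinates $(\xi^\theta,h^\theta)$ of $Y_{r_0}^\theta$ satisfy $|h^\theta|<\omega$ for all $\theta$, and $\pm\xi^\theta>\omega$ for $\theta=\pm L^{3/4}$.

(ii) \emph{Following the word.} Fix $\xi_n=\omega$. Take as unknowns $\theta\in[-L^{3/4},L^{3/4}]$ and $h_0,\xi_j,h_{j+1}\in[-\omega,\omega]$ for $0\le j<n$. Pair them, in this order, with the continuous functions
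$$
\xi^\theta-\xi_0,\qquad h_0-h^\theta,\qquad\xi_j-[\Psi_j^\theta(\xi_{j+1},h_{j+1})]_1,\qquad h_j-[\Psi_j^\theta(\xi_{j+1},h_{j+1})]_2 .
$$
By (i), Lemma \ref{Le34} and $J>1$, the Poincar\'e--Miranda sign conditions hold for large $L$. A common zero gives $\theta_w$ such that $Y^{\theta_w}$ has coordinates $(\xi_j,h_j)$ at each time $r_j$, $j\le n$.

(iii) \emph{Perturbing the parameter.} Both $\nabla a_s$ and $\partial_\theta a_s$ are bounded by $\|\Cov(z)\|$. This is always at most $1$, and it is at most $C\rho^{2j}$ in the region of Lemma \ref{Le33}. The path $Y^{\theta_w}$ stays at distance at least $\omega_0L/2$ from the boundary of that region. By Gronwall's inequality,
$$
\sup_{s\le r_n}|Y_s^\theta-Y_s^{\theta_w}|\le|\theta-\theta_w|\exp\Big(C_1\sum_{j\le n}L_j\Big),
$$
provided the right side is at most $1$. Fix such a $\theta$.

(iv) \emph{Absorption.} Write $z^+=z_w^+$ and $\bar y_s=Y_{r_n}^{\theta_w}+(s-r_n)z^+$. We claim that
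\begin{equation}\label{Gap}
H_s(\bar y_s,z)-H_s(\bar y_s,z^+)\ge cs|z-z^+|^2,\qquad z\in\mathcal Z,\ s\ge r_n .
\end{equation}
The left side has time derivative $|z-z^+|^2/2$, so it suffices to consider $s=r_n\le Ct_n$. For $z=z_w^-$ it equals $\omega L_n$. For $z\ne z_w^\pm$, \eqref{En} and Lemma \ref{Le31}(c) give
$$
E_{r_n}(z)\ge t_nP_w(z)/4\ge cL_n(1+\rho^{-2n}|z-z^+|^2).
$$
Replacing $y_{r_n}$ by $\bar y_{r_n}$ costs at most $2\omega\ell_n|z-z^+|$. This proves \eqref{Gap} for small $\omega$.

Suppose $|y-\bar y_s|\le L^{-1/5}\rho^ns$. The atoms are $c\rho^n$-separated and $\rho^{2n}s\ge L/2$. So for large $L$, \eqref{Gap} holds at $y+\theta\mathbf e_1/\kappa_s$ with $c/2$ in place of $c$. Summing the weights \eqref{Wt} gives
$$
|a_s(y)-z^+|\le C\rho^n\exp(-c\rho^{2n}s).
$$
As long as $Y^\theta$ stays in this region, we obtain on $\Omega_n$
$$
|Y_s^\theta-\bar y_s|\le1+(L^{-1/3}+C\e^{-cL})\rho^ns<L^{-1/5}\rho^ns .
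$$
Thus it never leaves. Consequently $a_s(Y_s^\theta)\to z^+$, and $Y_s^\theta/s\to z^+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
If $p<\log4/\log3$, choose $\varphi<\pi/6$ with $2\rho^p>1$, and take $\Lambda=\rho^{-2}$. Then $J=2\cos2\varphi>1$. Otherwise choose $\varphi<\pi/4$ with $2\rho^p>1$, and any $\Lambda$ satisfying \eqref{Lam}. In both cases take $k$ so large that $q:=2^{1-2/k}\rho^p>1$. Fix $L$ as in Proposition \ref{Pr32}. Constants may now depend on $L$.

Let $n$ be the largest integer with $C_1\sum_{j\le n}L_j\le\frac12\log N$. For large $N$, we have $n\ge c\log N$ in the first case and $n\ge c\log\log N$ in the second.

Consider the grid $\theta_i=iN^{-1/2}$ in $[-2L^{3/4},2L^{3/4}]$. On $\Omega_n$, the sequence $(X_1^{\theta_i})_i$ takes at least $2^{n(1-1/k)}$ different values. Almost surely all its values lie in the $c\rho^n$-separated set $\mathcal Z$. Therefore
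$$
\sum_i\mE|X_1^{\theta_{i+1}}-X_1^{\theta_i}|^p\ge c\rho^{np}\big(2^{n(1-1/k)}-1\big)\mP(\Omega_n)\ge cq^n .
$$
The sum has at most $C\sqrt N$ terms. So some neighboring pair $\theta,\theta'$ satisfies $\mE|X_1^{\theta'}-X_1^\theta|^p\ge cq^nN^{-1/2}$.

The coordinate $z_1$ has variance at most $1/4$ under every member of the exponential family. Hence the relative entropy of $\nu^{\theta'}$ with respect to $\nu^\theta$ is at most $1/(8N)$. By Pinsker's inequality, the two laws of the sample have a common part of mass at least $3/4$. For any $x$,
$$
|x-X_1^\theta|^p+|x-X_1^{\theta'}|^p\ge2^{-p}|X_1^{\theta'}-X_1^\theta|^p .
$$
Put $x=\hat X$, and integrate over the common part and over $(\xi_0,W)$. The two risks sum to at least $cq^nN^{-1/2}$, which is the stated bound.

Finally, $\nu^\theta(z)\le\e^{-V(z)}\le\e^{-cLg(z)}$, with $c$ independent of $L$. For large $L$ this gives $\sum_z\nu^\theta(z)^{1/2}\le C$. The expected total variation error is at most $\sum_z(\nu^\theta(z)/N)^{1/2}\le CN^{-1/2}$.
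\end{proof}

\begin{remark}
Translating $\nu$ translates $X_1^N$ and $X_1^\nu$ equally. So for the particle approximation, the lower bound also holds within the centered targets of \cite[Theorem 4.5]{Zh}.
\end{remark}

\section{The Optimal Rate in High Dimensions}

In this section, we prove Theorem \ref{Th2}. By Lemma \ref{Le22}, sampling creates an error of order $N^{-1/2}s^{1/2+d/4}$ in $Y$ near time $s$. We show that earlier errors grow roughly no faster than $s^{(1+\sqrt d)/2}$. For $d>4$, the most recent errors then dominate.

\subsection{A Supermartingale for the Growth of Errors}

\begin{proposition}\label{Pr41}
Let $x\in(0,1)$, $0<\alpha<\sqrt2\,x(1-x)$ and $\lambda\ge\frac{1+\sqrt d}2+\frac{x^2d}{2\alpha}$. There is $C$ such that for all $r\ge1$ and $M>0$,
$$
\mP\Big(\sup_{s\ge r}\Big(\frac rs\Big)^\lambda\exp\int_r^s\|\nabla a_{s'}(Y_{s'})\|\dif s'>M\Big)\le CM^{-\alpha}.
$$
\end{proposition}
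\begin{proof}
Use the variables $u=s^2/v$ and $\vartheta=\kappa_sy$. The posterior is then proportional to $\e^{\vartheta\cdot z-u|z|^2/2}\nu(\dif z)$, and $Z=(\vartheta-uz)/\sqrt u$. Put $\sD=\sqrt u\,\nabla_\vartheta$ and $\chi=\gamma/(2\gamma+s)$. The clock $\tau=\log u$ satisfies $\dif\tau=\frac{2\gamma+s}{sv}\dif s$. In this clock, $\kappa_sY_s$ has drift $(1-\chi)u\<z\>+\chi\vartheta$ and variance rate $(1-2\chi)u$. Its space-time generator is therefore
$$
\mathcal L=\mathcal L_0+\chi(\bar Z\cdot\sD-\sD\cdot\sD),\qquad\mathcal L_0:=u\big(\partial_u+\<z\>\cdot\nabla_\vartheta+\tfrac12\Delta_\vartheta\big).
$$

The operator $\mathcal L_0$ is the Doob transform of $u(\partial_u+\frac12\Delta_\vartheta)$ by the normalizing constant of the posterior. Differentiation under the integral gives
$$
\mathcal L_0\<f(Z)\>=\tfrac12\<\Delta f(Z)-Z\cdot\nabla f(Z)\>,\qquad\sD\bar Z=\mathbb I_d-\Sigma .
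$$
Set
$$
G=\tr\Sigma,\qquad\Theta=\<\e^{x|Z|^2/2}\>,\qquad R=\<|Z|^2\e^{x|Z|^2/2}\>/\Theta .
$$
By Chebyshev's association inequality, $R\ge\<|Z|^2\>=G+|\bar Z|^2$. The formulas above yield
$$
\mathcal L_0\Theta=\frac x2\big(d-(1-x)R\big)\Theta,\qquad\mathcal L_0G=d-G-|\mathbb I_d-\Sigma|^2=\frac d4-A^2,
$$
where $A:=|\Sigma-\frac12\mathbb I_d|\ge\|\Sigma\|-\frac12$. Define
$$
\boxed{F:=\Theta^x(G+b)^{1-x},\qquad b:=(1-x)\sqrt d/\alpha .}
$$
This is a concave function of $(\Theta,G)$, so
$$
\frac{\mathcal L_0F}F\le\frac{x^2}2\big(d-(1-x)R\big)+(1-x)\frac{d/4-A^2}{G+b}.
$$
We have
$$
\alpha A-\frac{(1-x)A^2}{G+b}\le\frac{\alpha^2(R+b)}{4(1-x)},\qquad\frac{(1-x)d}{4b}+\frac{\alpha^2b}{4(1-x)}=\frac{\alpha\sqrt d}2 .
$$
Combining these gives
\begin{equation}\label{L0}
\frac{\mathcal L_0F}F+\alpha\|\Sigma\|\le\alpha\lambda-c_0R,\qquad c_0:=\frac{x^2(1-x)}2-\frac{\alpha^2}{4(1-x)}>0 .
\end{equation}

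Next we bound the term containing $\chi$. Let $\mu_4=\<|Z-\bar Z|^4\>$. The derivatives of $G$ are cumulants of $Z$:
$$
\sD G=-\<|Z-\bar Z|^2(Z-\bar Z)\>,\qquad\sD\cdot\sD G=\mu_4-G^2-2|\Sigma|^2 .
$$
Thus $|\sD G|^2\le G\mu_4$, and
$$
-\sD\cdot\sD\log(G+b)\le\frac{3G^2-\mu_4}{G+b}+\frac{G\mu_4}{(G+b)^2}\le3G .
$$
Also $\Theta=\int\e^{-(1-x)|Z|^2/2}\dif\nu\big/\int\e^{-|Z|^2/2}\dif\nu$, whence $\sD\cdot\sD\log\Theta\ge xd-G$. It follows that
$$
\frac{\bar Z\cdot\sD F-\sD\cdot\sD F}F=\bar Z\cdot\sD\log F-|\sD\log F|^2-\sD\cdot\sD\log F\le\frac{|\bar Z|^2}4+3G\le3R .
$$

Choose $r_*\ge1$ so that $3\chi\le c_0$ for $s\ge r_*$. For $r\ge r_*$, \eqref{L0} shows that
$$
F\exp\Big(\alpha\int_{\tau(r)}^{\tau(s)}(\|\Sigma\|-\lambda)\dif\tau\Big),\qquad s\ge r,
$$
is a nonnegative local supermartingale. We have $F\ge b^{1-x}$. At time $r$, \eqref{Bayes} and H\"older's inequality give $\mE F\le(1-x)^{-dx/2}(d+b)^{1-x}$. Moreover, $\|\nabla a_s\|\dif s\le\|\Sigma\|\dif\tau$ and $\e^{\tau(s)-\tau(r)}\le(1+\gamma)s/r$. The maximal inequality proves the claim for $r\ge r_*$. For $1\le r<r_*$, use $\|\nabla a_s\|\le1$ on $[r,r_*]$.
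\end{proof}

\subsection{Proof of Theorem \ref{Th2}}

\begin{proof}[Proof of (i)]
Take $\zeta'<\zeta$ close to $\zeta$ and put $x=\zeta'/(\sqrt2+\zeta')$. Take $\alpha$ slightly below $\sqrt2x(1-x)=2\zeta'/(\sqrt2+\zeta')^2$. Then $x^2/(2\alpha)<\zeta/4$, and since $p<p_*$ we can choose $q$ with
$$
2p/D<q<\alpha/(1+\alpha).
$$
For small $\delta\in(0,1/2)$, Proposition \ref{Pr41} applies with $\lambda=\frac12+\frac D4-2\delta$. In particular $\lambda\ge1$.

Fix $S\ge1$ and define
\begin{gather*}
U_1=\sup_{1\le r\le s\le S}\Big(\frac rS\Big)^\delta\Big(\frac rs\Big)^\lambda\exp\int_r^s\|\nabla a_{s'}(Y_{s'})\|\dif s',\\
U_2=\sqrt N\,S^{-\delta}\int_0^S(1+r)^{-\lambda-\delta}\mathcal E_r\,\dif r,\qquad U_3=1+S^{-\delta}\int_1^Sr^{\delta-1}\Gamma_r\,\dif r .
\end{gather*}
Applying Proposition \ref{Pr41} at the times $r=\max(1,2^{-j}S)$ and summing gives $\mP(U_1>M)\le CM^{-\alpha}$. Lemma \ref{Le22} and $D\ge d$ give $\mE U_2\le C$. By Lemma \ref{Le21}, all moments of $U_3$ are bounded. These bounds are uniform in $S$, so H\"older's inequality yields $\mE(U_1U_2U_3)^q\le C$.

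Let $\Delta_s=|Y_s^N-Y_s|$ and $\varepsilon=N^{-1/2}S^{D/4}$. Since $\|\nabla a_s\|\le1$, we have $\sup_{s\le1}\Delta_s\le\e\int_0^1\mathcal E_r\dif r$. For almost every $s\ge1$ with $\Delta_s\le\sqrt s$,
$$
\dot\Delta_s\le\big(\|\nabla a_s(Y_s)\|+s^{-3/2}\Gamma_s\Delta_s\big)\Delta_s+\mathcal E_s .
$$
Stop at $S$, or earlier if $\Delta_s\ge\sqrt s$ or $\int_1^sr^{-3/2}\Gamma_r\Delta_r\dif r\ge1$. From time $1$ up to this time, Gronwall's inequality gives
$$
\Delta_s\le CU_1S^\delta s^\lambda\int_0^s(1+r)^{-\lambda-\delta}\mathcal E_r\dif r\le C_2U_1U_2\,\varepsilon\,(s/S)^{\lambda-1/2}\sqrt s .
$$
As $\lambda-1/2\ge\delta$, we also get $\int_1^sr^{-3/2}\Gamma_r\Delta_r\dif r\le C_2U_1U_2U_3\varepsilon$.

Hence there is no early stopping on the event $\{C_2U_1U_2U_3\varepsilon<1\}$, whose complement has probability at most $C\varepsilon^q$. On this event $\Delta_s\le(1+s)S^{-1/2}$ for all $s\le S$, because $\lambda\ge1$. After time $S$, apply Lemma \ref{Le21} to $Y$, and to $Y^N$ conditionally on the samples. With $\mathcal M:=\sup_s\Delta_s/(1+s)$, we obtain
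\begin{equation}\label{Tail}
\mP\big(\mathcal M>3MS^{-1/2}\big)\le C(N^{-1/2}S^{D/4})^q+C_mM^{-m},\qquad M,m\ge1 .
\end{equation}

Choose $\delta'>0$ with $(1-\delta')qD/2>p$. For $1\le T\le N^{1/D}$, use \eqref{Tail} with $M=T^{\delta'}$, $S=N^{2/D}T^{-2(1-\delta')}$ and $m$ large. This gives
$$
\mP\big(\mathcal M>3TN^{-1/D}\big)\le CT^{-(1-\delta')qD/2}.
$$
For larger $T$ the probability is zero, since $\mathcal M\le2$. Integrating in $T$ proves $\mE\mathcal M^p\le CN^{-p/D}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\nu$ be uniform on $2N$ points drawn independently and uniformly from the unit ball. At least $N$ of them are absent from the sample. So $X_1^\nu$ is an unseen point with probability at least $1/2$.

Given the sampled indices, the sampled points and $(\xi_0,W)$, the estimator is fixed and the unseen points are still uniform. The probability that one of them lies within $r$ of $\hat X$ is thus at most $2Nr^d$. For $r=(8N)^{-1/d}$, the error exceeds $r$ with probability at least $1/4$ on average over $\nu$, which proves the claim.
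\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{Le31}]
For any word $u$, the triangles $T_{u0},T_{u1}\subset T_u$ are mirror images in the symmetry axis of $T_u$, and so are their families of descendants. Each touches the axis only at $z_u^*$, where it makes the angle $\pi/2-2\varphi>0$ with it. Also $z_u^-\notin T_{u1}$ and $z_u^+\notin T_{u0}$.

It follows that two triangles of the same level can meet only at a point which is $z^+$ for one and $z^-$ for the other. This gives all of (a) except separation. It also shows that each vertex in $T_u$ lies in $T_{u0}\cup T_{u1}$.

We need the following observation. Let $|u|<j$. Let $x\ne z_u^*$ be a corner or the base midpoint of a level $j$ triangle descending from $T_u$. Then
\begin{equation}\label{Axis}
\operatorname{dist}(x,\text{axis of }T_u)\ge c\rho^j .
\end{equation}
Indeed, suppose the triangle descends from $T_{u1}$. If it is $T_{u10\cdots0}$, then $z_u^*$ is one of its corners. Otherwise it lies in some $T_{u10^i1}$ of level at most $j$, which is at distance at least $c\rho^j$ from $z_u^*$. In both cases $|x-z_u^*|\ge c\rho^j$, and the positive angle gives \eqref{Axis}.

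(a) Given two distinct points of $\mathcal V_j$, take a longest word $u$ with $|u|\le j$ such that $T_u$ contains both. If $|u|=j$, their distance is $\rho^j$. Otherwise they lie on opposite sides of the axis and neither is $z_u^*$, so \eqref{Axis} applies.

(b) Among the words $w'$ of length $j$ minimizing $P_{w'}(z)$, choose one whose common prefix $u$ with $w$ is longest. If $w'\ne w$, reflect $T_{w'}$ in the axis of $T_u$. This lengthens the common prefix without increasing $|z-m_{w'}|$, which is a contradiction.

(c) Let $u$ be the longest prefix of $w$ with $z\in T_u$. Then $|u|<j$, $z\ne z_u^*$, and $z,m_w$ lie on opposite sides of the axis of $T_u$. Reflecting $T_w$ lowers $|z-m_w|^2$ by four times the product of their distances to the axis. Now use \eqref{Axis}.

(d) If $j\ge g(z)$, then $z$ is a base endpoint of level $j$, and (b) gives $Q_j(z)=0$. Otherwise $z=z_{w'}^*$ with $w'$ admissible and $|w'|\ge j$. Let $u$ be the prefix of $w'$ of length $j$. Since $z\in T_{w'0}\cap T_{w'1}$, admissibility places $z$ in $T_{u0^i1}\cap T_{u1^{i'}0}$ for some $i,i'\le k$. So $z$ is at distance at least $c\rho^j$ from both $z_u^\pm$. As $P_u<0$ on the rest of $T_u$, compactness and scaling give $Q_j(z)=-P_u(z)\ge c\rho^{2j}$.
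\end{proof}

\end{document}
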